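\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\dsr}{d_{\mathrm{SR}}}
\newcommand{\DF}{\overline{D}_F}
\newcommand{\mint}{\mathop{\rlap{$\,-$}\!\int}\nolimits}
\DeclareMathOperator{\spt}{spt}

\title[Aubry--Mather theory in arbitrary step]{Aubry--Mather theory for nonholonomic control systems of arbitrary step on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

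\begin{abstract}
We consider driftless control systems on the torus whose smooth vector fields satisfy H\"ormander's condition of step $r$. The Lagrangian is $C^2$, convex in the control, and of superlinear power growth. Nothing is assumed about singular minimizers. We prove that the projected Mather set lies in the projected Aubry set. A calibrated curve consists of Lebesgue points of the horizontal gradient of the calibrating subsolution, except for a set of times of dimension at most $1-1/r$. This bound is attained for every odd $r\ge3$. If the Hessian in the control is positive definite, all Mather measures are concentrated on one graph, which is H\"older continuous of any exponent below $1/(2r)$ off a set of uniformly small measure. The exceptional sets cannot be removed. In step three the Mather set need not be a graph, and in higher step this can happen even for the support of a Mather measure carried by one periodic orbit.
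\end{abstract}
\maketitle

\section{Introduction}

This paper asks how much of Mather's graph theorem \cite{Mat} survives for a control system $\dot\gamma=\sum_iu_if_i(\gamma)$ on $\T^d$ when the smooth vector fields $f_i$ are only known to satisfy H\"ormander's condition, with brackets of length at most $r$. The Lagrangian $L(x,u)$ is of class $C^2$, convex in $u$, and grows at least like $|u|^\sigma$ for some $\sigma>1$.

Weak KAM solutions and minimizing measures for nonholonomic systems were studied by Gomes \cite{Gom}, Agrachev and Lee \cite{AL}, and S\'anchez Morgado \cite{SM}. The last paper leaves open whether minimizing measures are supported in the Aubry set. The work closest to ours is that of Cannarsa and Mendico \cite{CM}. They prove that the projected Mather set $\M$ is contained in the projected Aubry set $\A$, that critical solutions are horizontally differentiable on $\A$, and that the Mather set is a graph. They assume that the $f_i$ are pointwise independent and that no nonzero minimizing control is singular, and they use only measures which are closed with respect to all semiconcave test functions.

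We remove these three restrictions. The inclusion $\M\subset\A$ holds in every step (Theorem \ref{thm:inclusion}), which answers the question of \cite{SM} in our setting. The other two conclusions take the following form. If a curve is calibrated for a critical subsolution $\varphi$, then the horizontal gradient of $\varphi$ has a Lebesgue value along the curve, equal to the momentum $D_uL$, outside a set of times of Hausdorff dimension at most $1-1/r$ (Theorem \ref{thm:curves}). If $D_u^2L>0$, then a single graph carries all Mather measures. For every $\beta<1/(2r)$, this graph is $\beta$-H\"older outside a set which is as small as we wish for all these measures at once (Theorem \ref{thm:graph}).

These two statements allow exceptional sets, so they do not contain the pointwise statements of \cite{CM}. Three examples show that this is unavoidable. In the first, for each odd $r\ge3$, the dimension $1-1/r$ is attained and Peierls' barrier is horizontally differentiable at no point of $\A$. In the second, on $\T^3$ and in step three, the Mather set is not a graph and no critical subsolution has a continuous horizontal gradient. Hence the theorem of Fathi and Siconolfi \cite{FS} on $C^1$ subsolutions does not extend to all H\"ormander systems. In the third, on $\T^{29}$, a Mather measure is carried by one periodic orbit, and its support fails to be a graph over a set of measure close to one. We do not know whether the exponent $1/(2r)$ is optimal, or whether the dimension bound is optimal for even $r$.

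Several ideas come from earlier work. Evans and Gomes \cite{EG} obtained Lebesgue points of the gradient, in the Tonelli case, by mollifying a solution and integrating against a minimizing measure. We combine their scheme with Friedrichs' commutator estimate \cite{Fri}, and we state the outcome in the pointwise form of Haj\l asz \cite{Haj}. The proof of the inclusion is a variant of the use of strict subsolutions in \cite{FS}. For length minimizers, fractional regularity of the control in time was proved by Lokutsievskiy and Zelikin \cite{LZ}; see also \cite{Bes}. All our examples rest on the fact that $\int y^2dx$ can decrease only when $x$ does. This is the mechanism behind the singular minimizers of Montgomery \cite{Mon} and of Liu and Sussmann \cite{LS}, the singularities of the Martinet distance \cite{ABCK}, and the nonsmooth geodesic of \cite{CJM}. A geodesic with discontinuous velocity has been constructed by Wang and Zelenko, as reported in \cite{Bes}. What our third example adds is that the orbit is periodic and remains minimizing after any number of turns.

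Section \ref{sec:ass} fixes the setting. Section \ref{sec:aubry} contains the basic inequality and its application to calibrated curves. Minimizing measures are treated in Section \ref{sec:meas}, and the Mather set in Section \ref{sec:mather}. The examples are in Section \ref{sec:ex}.

\section{Assumptions}\label{sec:ass}

Let $\T^d=\R^d/\Z^d$. We write $|x-y|$ for the flat distance, $B_h(x)$ for the flat ball, and $\mint$ for a mean with respect to Lebesgue measure. Let $f_1,\dots,f_m$ be $C^\infty$ vector fields on $\T^d$ and put $F=[f_1|\dots|f_m]$. A \emph{pair} $(\gamma,u)$ consists of a locally square integrable control $u$ with values in $\R^m$ and an absolutely continuous solution of
\[
\dot\gamma=F(\gamma)u .
\]
A \emph{loop} is a pair on an interval $[0,T]$, $T>0$, with $\gamma(0)=\gamma(T)$. We always assume the following.
\begin{itemize}
\item[{\bf (F)}] At every point, the $f_i$ and their iterated brackets of length at most $r$ span $\R^d$.
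\item[{\bf (L)}] $L\in C^2(\T^d\times\R^m)$, $D_u^2L\ge0$, and $L(x,u)\ge K_1|u|^\sigma-K_2$ for some $\sigma>1$ and $K_1,K_2>0$.
\end{itemize}
The next condition is used only where it is mentioned.
\begin{itemize}
\item[{\bf (L+)}] $D_u^2L(x,u)$ is positive definite for all $(x,u)$.
\end{itemize}
Let $L^*(x,p)=\sup_u\{\langle p,u\rangle-L(x,u)\}$. Under {\bf (L+)}, the map $D_pL^*$ is of class $C^1$ and $D_pL^*(x,\cdot)$ is the inverse of $D_uL(x,\cdot)$.

Let $\dsr(x,y)$ be the infimum of the times needed to join $x$ to $y$ with $|u|\le1$. By {\bf (F)} and the ball-box estimate \cite{NSW},
\begin{equation}\label{eq:bb}
\dsr(x,y)\le C|x-y|^{1/r}\qquad(x,y\in\T^d).
\end{equation}

The \emph{action} of a pair is $\int L(\gamma,u)\,dt$. Let $A_t(x,y)$ be its infimum over the pairs which join $x$ to $y$ in time $t$. The \emph{critical constant} is
\[
\alpha=\inf\{A_t(x,x)/t:\ x\in\T^d,\ t>0\}.
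\]
By \eqref{eq:bb}, every pair can be completed to a loop in bounded time and at bounded cost. So there is $C_0\ge0$ such that
\begin{equation}\label{eq:below}
A_t(x,y)-\alpha t\ge-C_0\qquad(x,y\in\T^d,\ t>0).
\end{equation}
Using \eqref{eq:below} and repeating almost optimal loops, we see that $\inf_yA_T(x,y)/T\to\alpha$ as $T\to\infty$. Thus $\alpha$ is the constant of \cite{CM}, and the critical equation is
\begin{equation}\label{eq:HJ}
\alpha+L^*(x,F^*(x)D\chi(x))=0 .
\end{equation}

\section{Aubry set}\label{sec:aubry}

\begin{definition}
A function $\varphi:\T^d\to\R$ is \emph{dominated} by $L-c$, written $\varphi\prec L-c$, if
\[
\varphi(\gamma(b))-\varphi(\gamma(a))\le\int_a^b\big(L(\gamma,u)-c\big)\,dt
\]
for every pair on every interval $[a,b]$. A pair is \emph{calibrated} for $\varphi$ if equality holds on each compact subinterval of its domain. When $c=\alpha$ we call $\varphi$ a \emph{critical subsolution}.
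\end{definition}

Fixed points of the Lax--Oleinik semigroup and $C^1$ subsolutions of \eqref{eq:HJ} are critical subsolutions in this sense. If $A_t(x,y)-ct$ is bounded below, then concatenation of pairs shows that
\begin{equation}\label{eq:exist}
y\mapsto\inf_{x,\,t}\,[A_t(x,y)-ct]\quad\text{is dominated by }L-c .
\end{equation}
In particular, critical subsolutions exist. Peierls' barrier and the projected Aubry set are
\[
A_\infty(x,y)=\liminf_{t\to\infty}\,[A_t(x,y)-\alpha t],\qquad
\A=\{x:\ A_\infty(x,x)=0\}.
\]
By the definition of $\alpha$, we have $A_\infty(x,x)\ge0$ for all $x$.

\subsection{Regularization of dominated functions}

Fix a smooth probability density $\eta$ on $\R^d$, supported in $B_2(0)$ and positive on the closed unit ball. For $0<h\le1/8$ put $\eta_h=h^{-d}\eta(\cdot/h)$ and $\varphi_h=\eta_h*\varphi$. In this subsection the constants depend only on $F$, $L$ and $c$.

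\begin{lemma}\label{lem:moll}
Let $\varphi\prec L-c$.
\begin{itemize}
\item[(i)] $|\varphi(x)-\varphi(y)|\le C\dsr(x,y)$ for all $x,y$.
\item[(ii)] The distributional horizontal gradient $D_F\varphi=(f_1\varphi,\dots,f_m\varphi)$ is a function with $|D_F\varphi|\le C$. For a.e.\ $y$,
\begin{equation}\label{eq:ae}
\langle D_F\varphi(y),v\rangle\le L(y,v)-c\qquad\text{for all }v\in\R^m .
\end{equation}
\item[(iii)] $|\varphi_h-\varphi|+|F^*D\varphi_h-\eta_h*D_F\varphi|\le Ch^{1/r}$ on $\T^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (i) holds with $C=\max\{|L(x,u)-c|:\ x\in\T^d,\ |u|\le1\}$.

For $v\in\R^m$ let $\Psi_t$ be the flow of $Fv$. As $t\downarrow0$, the quotients $(\varphi\circ\Psi_t-\varphi)/t$ converge to $\sum_iv_if_i\varphi$ in the sense of distributions. By (i) they are bounded in absolute value by $C|v|$. By domination they are at most $L(\cdot,v)-c+o(1)$, uniformly on $\T^d$. Letting $v$ run through a countable dense set gives (ii).

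By (i) and \eqref{eq:bb}, $|\varphi(y)-\varphi(x)|\le Ch^{1/r}$ for $y\in B_{2h}(x)$. This bounds $\varphi_h-\varphi$. By the definition of $f_i\varphi$, the difference $f_i\varphi_h(x)-\eta_h*(f_i\varphi)(x)$ equals
\[
\int\big(\varphi(y)-\varphi(x)\big)\Big[\langle D\eta_h(x-y),f_i(x)-f_i(y)\rangle+\eta_h(x-y)\operatorname{div}f_i(y)\Big]dy .
\]
The bracket is bounded in $L^1(dy)$, uniformly in $x$ and $h$. This proves (iii).
\end{proof}

For $\varphi\prec L-c$ we define
\begin{align*}
\Delta_h(x,u)&=L(x,u)-c-\langle D\varphi_h(x),F(x)u\rangle,\\
\OO_h(x,u)&=\mint_{B_h(x)}|D_F\varphi(y)-D_uL(x,u)|^2\,dy .
\end{align*}

\begin{proposition}\label{prop:key}
There are $R,C>0$ such that, for all $\varphi\prec L-c$ and $0<h\le1/8$,
\begin{equation}\label{eq:key}
\Delta_h(x,u)\ge
\begin{cases}
1&\text{if }|u|>R,\\
C^{-1}\OO_h(x,u)-Ch^{1/r}&\text{if }|u|\le R.
\end{cases}
\end{equation}
Moreover, every calibrated pair satisfies $|u|\le R$ a.e.
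\end{proposition}

\begin{proof}
By Lemma \ref{lem:moll}, some constant $C_1$ bounds both $|F^*D\varphi_h|$ and the $\dsr$-Lipschitz constant of $\varphi$. Choose $R$ so that $L(x,u)-c\ge C_1|u|+1$ for $|u|>R$. This gives the first line of \eqref{eq:key}. A calibrated pair satisfies $\int_s^t(L-c)\le C_1\int_s^t|u|$ for all $s<t$, so $|u|\le R$ a.e.

Now let $|u|\le R$, and let $y\in B_{2h}(x)$ satisfy the bounds of Lemma \ref{lem:moll}(ii). Put $p=D_F\varphi(y)$ and $q=p-D_uL(x,u)$, so that $|q|\le Q$ for some constant $Q$. Let $\Lambda\ge1$ bound $D_u^2L$ on $\{|v|\le R+Q\}$. We apply \eqref{eq:ae} with $v=u+q/\Lambda$ and use Taylor's formula:
\[
\langle p,u\rangle+\frac{\langle p,q\rangle}{\Lambda}
\le L(x,u)+\frac{\langle D_uL(x,u),q\rangle}{\Lambda}+\frac{|q|^2}{2\Lambda}-c+Ch .
\]
Hence $|q|^2/(2\Lambda)\le L(x,u)-c-\langle p,u\rangle+Ch$. Multiply by $\eta_h(x-y)$ and integrate in $y$. Lemma \ref{lem:moll}(iii) and the positivity of $\eta$ on the unit ball give the second line of \eqref{eq:key}.
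\end{proof}

\subsection{Horizontal regularity along calibrated curves}

\begin{definition}
We call $x$ a \emph{Lebesgue point} of $D_F\varphi$ if there is a vector $\DF\varphi(x)\in\R^m$ such that $\mint_{B_h(x)}|D_F\varphi-\DF\varphi(x)|^2\to0$ as $h\to0$.
\end{definition}

For $k\ge3$, let $P_k(x)$ be the mean of $D_F\varphi$ on $B_{2^{-k}}(x)$, and put
\[
\omega_k(x)=\Big(\mint_{B_{2^{-k}}(x)}|D_F\varphi-P_k(x)|^2\Big)^{1/2}.
\]
The function $\omega_k$ is continuous, and $\omega_k(x)^2\le\OO_{2^{-k}}(x,u)$ for every $u$.

\begin{lemma}\label{lem:tel}
Let $\beta>0$ and suppose that $\omega_k(x)\le M2^{-k\beta}$ for all $k\ge3$. Then $x$ is a Lebesgue point, $P_k(x)\to\DF\varphi(x)$, and
\[
\Big(\mint_{B_h(x)}|D_F\varphi-\DF\varphi(x)|^2\Big)^{1/2}\le C_\beta Mh^\beta\qquad(0<h\le1/8).
\]
\end{lemma}

\begin{proof}
We have $|P_{k+1}-P_k|\le2^{d/2}\omega_k$. So $P_k(x)$ converges, and it lies within $C_\beta M2^{-k\beta}$ of its limit. It remains to compare $B_h(x)$ with $B_{2^{-k}}(x)$, where $2^{-k-1}<h\le2^{-k}$.
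\end{proof}

The following theorem is the counterpart, in arbitrary step, of \cite[Theorem 3.3 and Corollary 3.2]{CM}.

\begin{theorem}\label{thm:curves}
Let $\varphi$ be a critical subsolution, let $(\gamma,u)$ be calibrated for $\varphi$ on an open interval $I$, and put $p(t)=D_uL(\gamma(t),u(t))$.
\begin{itemize}
\item[(i)] For $[a,b]\subset I$ and $0<h\le1/8$,
\[
\int_a^b\OO_h(\gamma,u)\,dt\le C(1+b-a)\,h^{1/r}.
\]
\item[(ii)] There is a set $S\subset I$ of Hausdorff dimension at most $1-1/r$ such that, for $s\in I\setminus S$, the point $\gamma(s)$ is a Lebesgue point of $D_F\varphi$ and
\[
\lim_{h\to0}\mint_{s-h}^{s+h}|p(t)-\DF\varphi(\gamma(s))|^2\,dt=0 .
\]
\item[(iii)] Under {\bf (L+)}, $\gamma$ is differentiable at each $s\in I\setminus S$, and
\[
\dot\gamma(s)=F(\gamma(s))\,D_pL^*\big(\gamma(s),\DF\varphi(\gamma(s))\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By calibration,
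\[
\int_a^b\Delta_h(\gamma,u)\,dt=(\varphi-\varphi_h)(\gamma(b))-(\varphi-\varphi_h)(\gamma(a)).
\]
So (i) follows from Lemma \ref{lem:moll}(iii) and Proposition \ref{prop:key}.

It suffices to prove (ii) on a compact interval $J\subset I$. For $s\in J$ and small $h$ put
\[
\Theta_h(s)=\mint_{s-h}^{s+h}\mint_{B_h(\gamma(s))}|D_F\varphi(y)-p(t)|^2\,dy\,dt .
\]
Let $N=1+R\|F\|_\infty$. For $|t-s|\le h$ we have $B_h(\gamma(s))\subset B_{Nh}(\gamma(t))$, and therefore
\[
\Theta_h(s)\le N^d\mint_{s-h}^{s+h}\OO_{Nh}(\gamma,u)\,dt .
\]
Fix $\beta>0$. By (i), a $2h$-separated subset of $\{s\in J:\Theta_h(s)>h^{2\beta}\}$ has at most $Ch^{1/r-1-2\beta}$ points. So this set is covered by that many intervals of length $4h$. Let $S_\beta$ be the set of those $s$ for which $\Theta_{2^{-k}}(s)>2^{-2k\beta}$ for infinitely many $k$. Summing over $k$, we find $\dim_HS_\beta\le1-1/r+2\beta$. Hence $S=\bigcap_{\beta>0}S_\beta$ has dimension at most $1-1/r$.

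If $s\notin S$, then for some $\beta>0$
\[
\Theta_{2^{-k}}(s)=\omega_k(\gamma(s))^2+\mint_{s-2^{-k}}^{s+2^{-k}}|p(t)-P_k(\gamma(s))|^2\,dt=O(2^{-2k\beta}),
\]
and Lemma \ref{lem:tel} gives (ii).

Under {\bf (L+)} we have $u=D_pL^*(\gamma,p)$, where $p$ is bounded and $D_pL^*$ is locally Lipschitz. So each $s\notin S$ is a Lebesgue point of $F(\gamma)u$, with the value stated in (iii).
\end{proof}

\section{Minimizing measures and critical constant}\label{sec:meas}

We use Ma\~n\'e's closed measures \cite{Man}, in the form adapted to control systems in \cite{CM}.

\begin{definition}
A Borel probability measure $\mu$ on $\T^d\times\R^m$ with $\int|u|\,d\mu<\infty$ is \emph{$F$-closed} if $\int\langle D\psi(x),F(x)u\rangle\,d\mu=0$ for all $\psi\in C^1(\T^d)$. It is a \emph{Mather measure} if, in addition, $\int L\,d\mu=\alpha$.
\end{definition}

The \emph{occupation measure} of a loop is the image of the normalized Lebesgue measure of $[0,T]$ under $(\gamma,u)$. It is $F$-closed.

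\begin{proposition}\label{prop:closed}
If some function is dominated by $L-c$, then $\int L\,d\mu\ge c$ for every $F$-closed $\mu$. If the mean actions of a sequence of loops tend to $\alpha$, then a subsequence of their occupation measures converges weakly to a Mather measure. In particular, $\alpha$ is the minimum of $\int L\,d\mu$ over $F$-closed measures.
\end{proposition}

\begin{proof}
By \eqref{eq:key}, $\int L\,d\mu-c=\int\Delta_h\,d\mu\ge-Ch^{1/r}$. Letting $h\to0$ proves the first assertion.

The occupation measures in the second assertion have bounded $\sigma$-moments by {\bf (L)}. So they are tight, and $|u|$ is uniformly integrable. Any weak limit $\mu$ is therefore $F$-closed. Since $L$ is continuous and bounded below, $\int L\,d\mu\le\alpha$. The first assertion gives equality.
\end{proof}

\begin{proposition}\label{prop:rate}
Every Mather measure $\mu$ is supported in $\{|u|\le R\}$. There is $C$, depending only on $F$ and $L$, such that for every critical subsolution $\varphi$
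\begin{equation}\label{eq:rate}
\int\OO_h(x,u)\,d\mu\le Ch^{1/r}\qquad(0<h\le1/8).
\end{equation}
\end{proposition}

\begin{proof}
We have $\int\Delta_h\,d\mu=0$. By \eqref{eq:key}, $\mu(\{|u|>R\})\le Ch^{1/r}$ for all $h$, so this set is null. Integrating the second line of \eqref{eq:key} gives \eqref{eq:rate}.
\end{proof}

\section{Mather set}\label{sec:mather}

The \emph{Mather set} $\widetilde\M$ is the closure of the union of the supports of all Mather measures, and $\M$ is its projection to $\T^d$. Both sets are nonempty and compact, by Section \ref{sec:meas}. The strongly closed measures of \cite{CM} are $F$-closed, so $\widetilde\M$ contains the Mather set defined there.

\subsection{Inclusion in the Aubry set}

\begin{theorem}\label{thm:inclusion}
Under {\bf (F)} and {\bf (L)}, we have $\M\subset\A$.
\end{theorem}

\begin{proof}
Let $x_0\notin\A$. There are $T,\delta>0$ such that $A_t(x_0,x_0)-\alpha t\ge2\delta$ for $t\ge T$. By \eqref{eq:bb}, points close to $x_0$ can be joined to and from $x_0$ at small cost. So there is a closed ball $B$ centered at $x_0$ such that
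\begin{equation}\label{eq:return}
A_t(x,y)-\alpha t\ge\delta\qquad(x,y\in B,\ t\ge T).
\end{equation}
Let $\psi$ be smooth and supported in $B$, with $0\le\psi\le\delta/T$ and $\psi(x_0)>0$.

Consider a pair on a compact interval which meets $B$. Let $t_0$ be its first time in $B$. As long as possible, let $t_{j+1}$ be its first time in $B$ with $t_{j+1}\ge t_j+T$. This defines $t_0,\dots,t_N$. The total time spent in $B$ is at most $(N+1)T$. We apply \eqref{eq:return} between consecutive $t_j$, and \eqref{eq:below} to the first and last arcs:
\[
\int(L-\psi-\alpha)\,dt\ge N\delta-2C_0-(N+1)\delta=-2C_0-\delta .
\]
The same bound holds for pairs which avoid $B$.

The Lagrangian $L-\psi$ satisfies {\bf (L)}, and by \eqref{eq:exist} some function is dominated by $L-\psi-\alpha$. Proposition \ref{prop:closed}, applied to $L-\psi$, gives $\int\psi\,d\mu\le\int L\,d\mu-\alpha=0$ for every Mather measure $\mu$ of $L$. So the open set $\{\psi>0\}\times\R^m$ does not meet $\widetilde\M$, and $x_0\notin\M$.
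\end{proof}

\subsection{Graph property}

\begin{theorem}\label{thm:graph}
Let $\varphi$ be a critical subsolution and let $0<\beta<1/(2r)$. There are a lower semicontinuous function $g:\T^d\to[1,\infty]$ and constants $C_\beta$, depending only on $F$, $L$ and $\beta$, with the following properties.
\begin{itemize}
\item[(i)] Every point of $\mathcal G=\{g<\infty\}$ is a Lebesgue point of $D_F\varphi$, and
\[
|\DF\varphi(x)-\DF\varphi(y)|\le C_\beta\big(g(x)+g(y)\big)|x-y|^\beta\qquad(x,y\in\mathcal G).
\]
\item[(ii)] Every Mather measure $\mu$ satisfies $\int g^2\,d\mu\le C_\beta$. For $\mu$-a.e.\ $(x,u)$,
\[
\DF\varphi(x)=D_uL(x,u)\qquad\text{and}\qquad\alpha+L^*(x,\DF\varphi(x))=0 .
\]
\item[(iii)] Under {\bf (L+)}, every Mather measure is concentrated on the graph of
\[
U(x)=D_pL^*(x,\DF\varphi(x))\qquad(x\in\mathcal G).
\]
For each $\eps\in(0,1)$ there is a compact set $K_\eps\subset\mathcal G$ on which $U$ is $\beta$-H\"older with constant $C_\beta\eps^{-1/2}$, and such that $\mu(K_\eps\times\R^m)\ge1-\eps$ for all Mather measures $\mu$.
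\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
g^2=1+\sum_{k\ge3}2^{2k\beta}\omega_k^2 .
\]
This function is lower semicontinuous, and Lemma \ref{lem:tel} applies at each $x\in\mathcal G$ with $M=g(x)$. Let $x,y\in\mathcal G$ and suppose $0<h=|x-y|\le1/16$. Since $B_h(y)\subset B_{2h}(x)$, the mean of $D_F\varphi$ on $B_h(y)$ lies within $C_\beta g(x)h^\beta$ of $\DF\varphi(x)$ and within $C_\beta g(y)h^\beta$ of $\DF\varphi(y)$. For $|x-y|>1/16$ the inequality in (i) holds because $\DF\varphi$ is bounded. This proves (i).

By \eqref{eq:rate},
\[
\int g^2\,d\mu\le1+C\sum_{k\ge3}2^{k(2\beta-1/r)}\le C_\beta .
\]
In particular $x\in\mathcal G$ for $\mu$-a.e.\ $(x,u)$. At such points $\OO_h(x,u)$ tends to $|\DF\varphi(x)-D_uL(x,u)|^2$. By \eqref{eq:rate} and Fatou's lemma, this limit vanishes $\mu$-a.e.

By Lemma \ref{lem:moll}(iii), $\Delta_h$ converges boundedly, $\mu$-a.e., to $L-\alpha-\langle\DF\varphi,u\rangle$. The limit has integral zero, and it is nonnegative by \eqref{eq:key}. So it vanishes $\mu$-a.e. Since $L^*(x,D_uL)=\langle D_uL,u\rangle-L$, we obtain (ii).

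Under {\bf (L+)}, (ii) says that $u=U(x)$ for $\mu$-a.e.\ $(x,u)$. Take $K_\eps=\{g^2\le C_\beta/\eps\}$, with the constant of (ii). Then (iii) follows from Chebyshev's inequality, from (i), and from the local Lipschitz continuity of $D_pL^*$.
\end{proof}

\section{Examples}\label{sec:ex}

From now on $x,y,z$ are scalar coordinates and $\ee=(1,0,\dots,0)\in\R^m$. Fix $\rho\in C^\infty(\T)$ with $|\rho|\le1$, with simple zeros and nondegenerate critical points, and with $\rho(s)=s$ for $|s|\le1/4$. In all the examples the vector fields are pointwise independent, and $L$ satisfies {\bf (L)} and {\bf (L+)}. We shall use twice the following observation:
\begin{equation}\label{eq:cost}
\tfrac12|u-\ee|^2+V\ge c_v(1+|u|)\quad\text{whenever }V\ge v>0,
\end{equation}
where $c_v>0$ depends only on $v$.

\subsection{Optimality of the rate and of the dimension}

As in \cite{CM}, a function $\chi$ is \emph{horizontally differentiable} at a point $q$ if $v\mapsto\chi(q+F(q)v)$ is differentiable at $v=0$.

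\begin{theorem}\label{thm:sharp}
Let $r\ge3$ be odd. On $\T^3$ consider
\[
f_1=\partial_x+\big(\rho(y)^{r-1}-\rho(z)\big)\partial_z,\qquad f_2=\partial_y,\qquad L=\tfrac12|u-\ee|^2+V,
\]
where $V=\sin^2\pi y+\sin^2\pi z$. Then {\bf (F)} holds with this $r$, and $\A=\M=\Gamma:=\{y=z=0\}$. There is a critical subsolution $\varphi$ for which $\gamma(t)=(t,0,0)$ is calibrated and the following hold.
\begin{itemize}
\item[(i)] For the occupation measure $\mu$ of $\gamma$, $\limsup_{h\to0}h^{-1/r}\int\OO_h\,d\mu>0$.
\item[(ii)] The set of times $s$ such that $\gamma(s)$ is not a Lebesgue point of $D_F\varphi$ has Hausdorff dimension $1-1/r$.
\end{itemize}
Moreover, $A_\infty(0,\cdot)$ is horizontally differentiable at no point of $\A$.
\end{theorem}

\begin{proof}
At every point, $\operatorname{ad}_{f_2}^jf_1=(\rho^{r-1})^{(j)}(y)\partial_z$ is nonzero for some $1\le j\le r-1$. This gives {\bf (F)}. Since $L\ge0$ and $\gamma$ has zero action, $\alpha=0$ and $\Gamma\subset\M$. By \eqref{eq:cost}, the loops of duration at least $1$ based at a given point outside $\Gamma$ have action bounded away from $0$. Hence $\A\subset\Gamma$, and Theorem \ref{thm:inclusion} gives $\A=\M=\Gamma$. Note that $L^*=\mathcal H-V$, where $\mathcal H(p)=\frac12|p|^2+p_1$.

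\smallskip\noindent{\bf (1).} On $Q=\{|y|,|z|<1/4\}$ put $w=2|y|^r-z$ and
\[
\varphi_0=w^{1/r}-|y|^rw^{1/r-1}\quad\text{if }z<|y|^r,\qquad\varphi_0=0\quad\text{otherwise}.
\]
This function is continuous, and locally Lipschitz off $\Gamma$. Where $z<|y|^r$ we have $|y|^r<w<1$ and
\[
\tfrac1rw^{1/r-1}\le-\partial_z\varphi_0\le w^{1/r-1},\qquad|\partial_y\varphi_0|\le ry^{r-1}w^{1/r-1}.
\]
As $r-1$ is even and $|y|<1/4$, we also have $\frac12(y^{r-1}+w)\le y^{r-1}-z\le y^{r-1}+w$. So the function $q=(y^{r-1}+w)w^{1/r-1}$ satisfies
\[
w^{1/r}\le q\le2,\qquad-q\le f_1\varphi_0\le-\frac q{2r},\qquad|f_2\varphi_0|\le rq .
\]
For small $\eps>0$ it follows that $\mathcal H(\eps D_F\varphi_0)\le-\eps q/(4r)$ in this region.

Let $\vartheta\in C_c^\infty(Q)$ be equal to $1$ on an open neighborhood $Q'$ of $\Gamma$, and put $\varphi_1=\eps\vartheta\varphi_0$. Outside $Q'$, the potential $V$ has a positive lower bound and $D_F\varphi_1=O(\eps)$. So we can fix $\eps$ such that, almost everywhere,
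\begin{equation}\label{eq:slack}
\mathcal H(D_F\varphi_1)\le V\ \text{ on }\T^3,\qquad
\mathcal H(D_F\varphi_1)\le-\frac\eps{4r}|z|^{1/r}\ \text{ on }Q'\cap\{z<0\}.
\end{equation}

\smallskip\noindent{\bf (2).} Let $(M_n)$ be an increasing sequence of large integers, and put
\[
h_n=M_n^{-r/(r-1)},\qquad E_n=\bigcup_{j}\,[j/M_n,\,j/M_n+h_n]\subset\T .
\]
Then $|E_n|=h_n^{1/r}$. If $(M_n)$ grows fast enough, the set $\bigcap_nE_n$ has Hausdorff dimension $1-1/r$ \cite[Example 4.7]{Fal}. Define $\theta_n$ on $\T$ by $\theta_n(0)=0$ and $\theta_n'=h_n^{1/r}-\mathbf 1_{E_n}$, so that $|\theta_n|\le h_n$. Take $k\in C_c^\infty((-1,1)\times(-4,-1))$ with $0\le k\le1$ and $k=1$ on $[-\frac12,\frac12]\times[-3,-2]$. Put
\[
\psi_n=\theta_n(x)\,k(y/h_n^{1/r},z/h_n).
\]
We may assume that the $\psi_n$ have disjoint supports contained in $Q'$. Since $h_n^{1-1/r}\le h_n^{1/r}$,
\[
D_F\psi_n=-\mathbf 1_{E_n}k\,\ee+O(h_n^{1/r}).
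\]
As $\mathcal H(-t\ee)\le0$ for $0\le t\le1$, we get $\mathcal H(\delta D_F\psi_n)\le C\delta h_n^{1/r}$ for $0<\delta\le1$. By \eqref{eq:slack} and convexity, for small $\delta$ the function
\[
\varphi=\frac12\Big(\varphi_1+\delta\sum_n\psi_n\Big)
\]
satisfies $\mathcal H(D_F\varphi)\le V$ a.e.

The function $\varphi$ is continuous, vanishes on $\Gamma$, and is locally Lipschitz off $\Gamma$. Mollification therefore gives the domination inequality for pairs which avoid $\Gamma$. Any other pair can be cut at its first and last visits to $\Gamma$. On the outer arcs the inequality holds by continuity, and on the middle arc it holds because $L\ge0$. So $\varphi$ is a critical subsolution, and $\gamma$ is calibrated for it.

\smallskip\noindent{\bf (3).} Let $h=h_n$ be small, and let $s$ lie in a component $J$ of $E_n$. On the box $J\times[-h,h]\times[-3h,-2h]$ we have $f_1\varphi\le-\delta/4$. On the box $J\times[-h,h]\times[2h,3h]$ we have $D_F\varphi=0$. Both boxes lie in $B_{4h}(\gamma(s))$. Hence
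\[
\mint_{B_{4h}(\gamma(s))}|D_F\varphi-p|^2\ge c>0\qquad\text{for all }p\in\R^2,
\]
with $c$ independent of $n$. Integrating over $s\in E_n$ gives (i). Taking $s\in\bigcap_nE_n$ gives the lower bound in (ii), and the upper bound is Theorem \ref{thm:curves}.

Finally, $\chi=A_\infty(0,\cdot)$ vanishes on $\Gamma$, and $\chi\ge\varphi$ by domination. For small $y$ we have $\varphi(x,y,0)=\eps2^{1/r-2}|y|$. So $y\mapsto\chi(x,y,0)$ is not differentiable at $0$.
\end{proof}

\subsection{A Mather set which is not a graph}

\begin{theorem}\label{thm:three}
There are smooth functions $\lambda(z)$ and $V(y,z)$ such that the system
\[
f_1=\partial_x+\big(\rho(y)^2+\lambda(z)\big)\partial_z,\qquad f_2=\partial_y,\qquad L=\tfrac12|u-\ee|^2+V
\]
on $\T^3$ satisfies {\bf (F)} with $r=3$, and $\widetilde\M$ has at least two points over each point of $\Gamma=\{y=z=0\}$. No critical subsolution of this system has a continuous horizontal gradient.
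\end{theorem}

\begin{proof}
Condition {\bf (F)} holds for every $\lambda$, as in the previous proof. For $n\ge4$ let $\Gamma_n=\{y=0,\ z=2^{-n}\}$, and let $W_n$ be the closed tube of radius $2^{-n-2}$ around $\Gamma_n$. The projections of these tubes to the $z$-circle are disjoint. Fix a smooth $V_0(y,z)\ge0$ which vanishes exactly on $\Gamma\cup\bigcup_n\Gamma_n$, and put $L_0=\frac12|u-\ee|^2+V_0$. We take $\lambda=\sum_n\lambda_nk_n$, where $\lambda_n\in(0,1]$ and the $k_n:\T\to[0,1]$ are smooth, have disjoint supports, and satisfy $k_n(0)=0$ and $k_n(z)=1$ on $W_n$.

\smallskip\noindent{\bf (1).} By \eqref{eq:cost} there is $\delta_n>0$, independent of $\lambda$, such that a pair going from the tube of half the radius to $\partial W_n$ has $L_0$-action at least $\delta_n$.

Inside $W_n$, going around the square $[x,x+s]\times[0,s]$ of the $(x,y)$-plane changes $z$ by $\pm s^3$, according to the orientation. Let $U_n$ be the closed tube of a small radius $\eps_n$ around $\Gamma_n$, and suppose $\lambda_n\le\eps_n$. Any two points of $U_n$ can be joined as follows: move $y$ to $0$, adjust $x$ using the control $\ee$ for a time at most $1$, adjust $z$ by a square, and adjust $y$. At unit speed, this path has $L_0$-action $O(\eps_n^{1/3})$ and stays within $O(\eps_n^{1/3})$ of $\Gamma_n$. We fix $\eps_n\le2^{-n-3}$ so small that the path lies in $W_n$ and has $L_0$-action at most $\delta_n$.

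Let $\psi_n(y,z)$ be smooth and supported in $U_n$, with $0\le\psi_n\le1$ and $\psi_n=1$ near $\Gamma_n$. Let $m_n(\theta)$ be the infimum of the mean action of $L_0-\theta\psi_n$ over the loops in $W_n$. This function is $1$-Lipschitz, depends on $\lambda$ only through $\lambda_n$, and satisfies $m_n(0)\ge0$. Start on $\Gamma_n$, make one turn with the control $\ee$, and close up with a square of side $\lambda_n^{1/3}$. For small $\lambda_n$ this loop lies in $\{\psi_n=1\}$, so $m_n(\theta)\le C\lambda_n^{1/3}-\theta$. Thus $m_n(\theta_n)=0$ for some $\theta_n\in[0,C\lambda_n^{1/3}]$. We choose the $\lambda_n$ so small that the series defining $\lambda$ and
\[
V=V_0-\sum_n\theta_n\psi_n
\]
converge in $C^\infty$.

\smallskip\noindent{\bf (2).} We claim that every loop has nonnegative action. It suffices to prove this for $L_N=L_0-\sum_{n\le N}\theta_n\psi_n$. For a loop contained in some $W_n$, $n\le N$, it follows from $m_n(\theta_n)=0$.

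Otherwise, view the loop as periodic. Consider the maximal time intervals which it spends in the interior of some $W_n$, $n\le N$, and during which it meets $U_n$. There are finitely many of them per period. In each, the arc between the first and last visits to $U_n$ has action at least $-\delta_n$, because it can be closed up in $W_n$ at cost at most $\delta_n$. The next arc, which ends on $\partial W_n$, has action at least $\delta_n$. At all remaining times $L_N=L_0\ge0$. This proves the claim.

The loop along $\Gamma$ with control $\ee$ has zero action. So $\alpha=0$ and $\Gamma\times\{\ee\}\subset\widetilde\M$.

\smallskip\noindent{\bf (3).} Since $m_n(\theta_n)=0$, Proposition \ref{prop:closed} gives a Mather measure $\mu_n$ supported in $W_n\times\R^2$. Testing it with a function equal to $z$ near $W_n$, we get
\[
\int(y^2+\lambda_n)\,u_1\,d\mu_n=0 .
\]
So $\spt\mu_n$ contains a point with $u_1\le0$. The set $\widetilde\M$ is compact and invariant under translations in $x$. Letting $n\to\infty$, we see that it contains a control with $u_1\le0$ over each point of $\Gamma$.

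If a critical subsolution had a continuous horizontal gradient, Theorem \ref{thm:graph}(ii) would give $u=\ee+D_F\varphi$ on all of $\widetilde\M$. We have just seen that this is impossible.
\end{proof}

\subsection{A minimizing periodic orbit with discontinuous control}

The previous example uses infinitely many Mather measures. We now show that the graph property can also fail on a single periodic orbit.

\begin{theorem}\label{thm:periodic}
Let $\eps\in(0,1)$. There are three smooth vector fields on $\T^{29}$ satisfying {\bf (F)} for some $r$, a Lagrangian $L=\frac12|u-\ell\ee|^2+G$ with $\ell>0$ and $G\in C^\infty(\T^{29})$, and a loop with the following properties. The occupation measure $\mu$ of the loop is a Mather measure, and $\spt\mu$ has at least two points over each point of a compact set $Z$ with $\mu(Z\times\R^3)>1-\eps$.
\end{theorem}

The proof needs a planar lemma. Fix $b\in C_c^\infty((-1,1))$ with $0\le b\le1$ and $b=1$ on $[-\frac12,\frac12]$. Given $l,\tau>0$, a \emph{crossing} is a Lipschitz curve $\cc$ in $\R^2$ from the line $x=-4l$ to the line $x=4l$. Put
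\[
E(\cc)=\operatorname{length}(\cc)-8l,\qquad\Phi(\cc)=\int_\cc b(x/l)(y^2+\tau)\,dx .
\]

\begin{lemma}\label{lem:plane}
Fix $l$. For small $\tau$, the minimum $e$ of $E$ over the crossings with $\Phi=0$ is attained by a crossing in the strip $|x|\le4l$. Along this crossing, $\dot x<0$ on a set of positive measure. Both $e$ and the maximum of $|y|$ on this crossing tend to $0$ with $\tau$. Moreover, every crossing satisfies
\begin{equation}\label{eq:stab}
E(\cc)\ge e-4|\Phi(\cc)|^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
At a point $(0,y_0)$ of a crossing, insert a square with sides of length $s\le l/2$ parallel to the axes, pointing away from the axis $y=0$. This changes $\Phi$ by $\pm s\big((|y_0|+s)^2-y_0^2\big)$, which has modulus at least $s^3$. So, if $|\Phi(\cc)|^{1/3}\le l/2$, we can achieve $\Phi=0$ by adding length at most $4|\Phi(\cc)|^{1/3}$. Applied to the segment $y=0$, this shows that the infimum $e$ is at most $4(2l\tau)^{1/3}$. It also proves \eqref{eq:stab}, which is trivial when $|\Phi(\cc)|^{1/3}>l/2$ and $e\le l$.

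Let $\cc$ have $\Phi=0$ and length at most $9l$. Let $Y$ be the maximum of $|y|$ and $o$ the oscillation of $y$ on $\cc$. Then $|y^2-Y^2|\le2Yo$, so $0=\Phi\ge lY^2-18lYo$. Therefore
\[
Y\le18\,o\le18\big(\operatorname{length}(\cc)^2-64l^2\big)^{1/2}.
\]
Minimizing sequences are thus bounded, and the Arzel\`a--Ascoli theorem gives a minimizer. The same inequality shows that $Y\to0$ with $\tau$. Projection onto the strip preserves $\Phi$ and does not increase length. Finally, if $\dot x\ge0$ a.e., then $\Phi\ge l\tau>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:periodic}]
The loop will run through infinitely many of these minimizers. A variable $\zeta$ records $\Phi$ across each of them, and a variable $z_1$ accumulates $\zeta^2$ in between. A competitor might let $z_1$ drift for many turns and then correct it all at once. A chain of further variables $z_2,\dots,z_{25}$ makes this too expensive.

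\smallskip\noindent{\bf (1) The control.} Fix a compact nowhere dense set $K\subset(0,1)$ with $|K|>1-\eps/2$. Choose disjoint intervals
\[
I_n=[x_n-5l_n,\,x_n+5l_n]\subset(0,1)\setminus K\qquad(n\ge1)
\]
such that $l_{2k}=l_{2k-1}$ and every point of $K$ is an accumulation point of $(x_n)$. Put $\lambda_n=\exp(-1/l_n)$. Apply Lemma \ref{lem:plane} with $l_n$ and $\tau_n\in(0,1)$ to obtain $e_n$ and minimizers $\cc_n$. We take $\tau_{2k}=\tau_{2k-1}$, and we let $\cc_{2k}$ be the reflection of $\cc_{2k-1}$ in the axis $y=0$. Choose the $\tau_n$ so small that
\begin{equation}\label{eq:small}
e_n\le\frac{l_n}2,\qquad\sum_n\max_{\cc_n}|y|\le\frac1{100},\qquad\sum_ne_n^{1/4}\lambda_n^{-1/2}\le\eps_0 .
\end{equation}
The number $\eps_0\le\eps/2$ is fixed in Step 5. No constant below depends on $\eps_0$ or on the $\tau_n$. Put $\ell=1+\sum_ne_n\le1+\eps_0$.

Let $t(s)=s+\sum_{x_n<s}e_n$. The interval $J_n=[t(x_n-4l_n),t(x_n+4l_n)]$ has the same length as $\cc_n$. Define $\bar u:[0,\ell]\to\R^3$ as follows. On $J_n$, $(\bar u_1,\bar u_2)$ is the unit velocity of $\cc_n$ and $\bar u_3=0$. Elsewhere $\bar u=\ee$. The planar curve which starts at the origin with velocity $(\bar u_1,\bar u_2)$ ends at $(1,0)$ and satisfies $|y|\le1/50$. On $J_n$ it follows a translate $\cc_n+(x_n,y_n)$ with $|y_n|\le3/100$. Outside $J_n$ it avoids the strip $|x-x_n|<4l_n$.

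\smallskip\noindent{\bf (2) The system.} Put $b_n(x)=b((x-x_n)/l_n)$ and
\begin{align*}
B(x,y)&=\sum_n\lambda_nb_n(x)\big((y-y_n)^2+\tau_n\big),\\
a(x)&=\sum_n\lambda_n\big(b_n(x-3l_n)+b_n(x+3l_n)\big).
\end{align*}
These functions are smooth, because the terms have disjoint supports and $\lambda_nl_n^{-j}\to0$ for every $j$. We extend them periodically in $x$. Write the points of $\T^{29}$ as $(x,\xi)$, with $\xi=(y,w,\zeta,z_1,\dots,z_{25})$. For $|\xi|\le1/4$ the system is
\begin{gather*}
\dot x=u_1,\qquad\dot y=u_2,\qquad\dot w=u_3,\qquad\dot\zeta=\big(B(x,y)+w^{76}\big)u_1,\\
\dot z_1=\big(a(x)\zeta^2+w^{75}\big)u_1,\qquad\dot z_i=z_{i-1}u_1\quad(2\le i\le25).
\end{gather*}
To define it on all of $\T^{29}$, replace each component of $\xi$ on the right-hand sides by its image under $\rho$.

The $C^\infty$-module generated by the $f_i$ and their brackets is a Lie algebra. It contains the fields
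\[
\operatorname{ad}_{f_3}^jf_1=(\rho^{76})^{(j)}(w)\,\partial_\zeta+(\rho^{75})^{(j)}(w)\,\partial_{z_1}\qquad(j\ge1).
\]
They span a plane at every point, because a nonconstant polynomial in $\rho$ has a nonzero derivative of some order at every point. So the module contains $\partial_\zeta$ and $\partial_{z_1}$. Since $\operatorname{ad}_{\partial_{z_i}}^jf_1=\rho^{(j)}(z_i)\partial_{z_{i+1}}$, it contains every $\partial_{z_i}$. By compactness, {\bf (F)} holds for some $r$.

Fix a smooth $V(\xi)$ such that $V\ge w^2$ everywhere, $V=w^2$ for $|\xi|\le1/16$, and $V=1$ for $|\xi|\ge1/8$. Put
\begin{equation}\label{eq:lagr}
L=\tfrac12|u|^2-\ell u_1+\tfrac12(1+V)^2\ \ge\ (1+V)|u|-\ell u_1 .
\end{equation}

We call $[x_n-l_n,x_n+l_n]$ the \emph{core} of $I_n$, and its translates by $-3l_n$ and $3l_n$ the left and right \emph{gates}. Consider a pair with $|u|=1$ which goes from the left of $I_n$ to its right, and suppose that
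\begin{equation}\label{eq:good}
\int_{\{x\in I_n\}}(1-u_1)\,dt<l_n .
\end{equation}
Going back by $l_n$ within $I_n$ would contribute at least $2l_n$ to this integral. Hence:
\begin{itemize}
\item[($*$)] All visits to the left gate precede all visits to the core, and these precede all visits to the right gate. From the first visit $t_-$ to the left gate until the last visit $t_+$ to the right gate, $x$ stays in $I_n$.
\end{itemize}

Let $\bar\gamma$ be the trajectory of $\bar u$ from the origin. Along it, $w=0$. Since $\Phi(\cc_n)=0$ and ($*$) applies, $\zeta=0$ whenever $x$ is in a gate. So all the $z_i$ vanish identically, and $(\bar\gamma,\bar u)$ is a loop. As $\lambda_n\le\exp(-10)$, we have $|\xi|\le1/16$ along it. Thus $V=0$ on $\bar\gamma$, and the action of this loop is $\ell-\ell=0$.

\smallskip\noindent{\bf (3) Reduction.} We shall prove that every loop satisfies
\begin{equation}\label{eq:goal}
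\int(1+V)|u|\,dt\ge\ell N,\qquad\text{where }N=\int u_1\,dt\in\Z .
\end{equation}
We may assume that $N\ge1$ and, after reparametrization, that $|u|=1$. Extend the loop periodically to $t\in\R$ and lift $x$ to $\R$. For $j\in\Z$ put $\Sigma_j=\{t:\ j\le x(t)<j+1\}$ and
\begin{gather*}
E_{j,n}=\int_{\{x\in j+I_n\}}(1-u_1)\,dt,\qquad\delta_j=\sum_n(e_n-E_{j,n})_+,\\
\kappa_j=\int_{\Sigma_j}(1+V)\,dt-\ell+\delta_j .
\end{gather*}
These quantities are $N$-periodic in $j$, and \eqref{eq:goal} is equivalent to
\begin{equation}\label{eq:sum}
\sum_{j=1}^N\delta_j\le\sum_{j=1}^N\kappa_j .
\end{equation}
Since $\int_{\Sigma_j}u_1\,dt=1$, we have $|\Sigma_j|\ge1+\sum_nE_{j,n}$. Consequently
\begin{equation}\label{eq:kappa}
\kappa_j\ge\int_{\Sigma_j}V\,dt+\sum_n(E_{j,n}-e_n)_+\ge0,\qquad|\Sigma_j|\le\ell+\kappa_j .
\end{equation}

\smallskip\noindent{\bf (4) A local estimate.} We claim that there are $\kappa_*\in(0,1)$ and $C$ with the following property. If $T\ge2$ is an integer and
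\begin{equation}\label{eq:quiet}
\kappa_i\le\kappa_*/T\qquad\text{for }|i-j|\le T+1,
\end{equation}
then $\delta_j\le C\eps_0T^{-3}$.

We may take $j=0$. By \eqref{eq:kappa}, $|\Sigma_i|\le3$ for $|i|\le T+1$, so the time spent in $\{|x|\le T\}$ is $O(T)$. If $|x(t)|\le T$, then $\int_{t-1}^{t+1}V\le3\kappa_*/T$. Now $\xi$ has a fixed Lipschitz constant in time, $V=1$ for $|\xi|\ge1/8$, and $V\ge w^2$. So, if $\kappa_*$ is small,
\[
|\xi(t)|<1/4\quad\text{and}\quad|w(t)|^3\le C/T\qquad\text{whenever }|x(t)|\le T .
\]
At these times $w^{75}$ and $w^{76}$ are $O(T^{-25})$. Let $\phi(x)=b(x/T)$. Integrating by parts $25$ times along the trajectory, we get
\[
\int_\R\phi(x)\,\dot z_1\,dt=-\int_\R\phi^{(25)}(x)\,z_{25}\,u_1\,dt=O(T^{-24}).
\]
Therefore
\begin{equation}\label{eq:gates}
\int_\R\phi(x)\,a(x)\,\zeta^2\,u_1\,dt=O(T^{-24}).
\end{equation}

We split this integral over the intervals $i+I_n$ with $-T\le i<T$. If $E_{i,n}\ge l_n$, then $\kappa_i\ge l_n/2$ by \eqref{eq:small} and \eqref{eq:kappa}. So $l_n\le2/T$ and $\lambda_n\le\exp(-T/2)$. Together these intervals contribute $O(T\exp(-T/2))$.

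On each of the other intervals ($*$) holds. Put $\zeta_\pm=\zeta(t_\pm)$. Between the first and last visits to a gate we have $B=0$, and so $\zeta^2=\zeta_\pm^2+O(T^{-25})$, with the sign corresponding to that gate. The gate thus contributes
\[
\zeta_\pm^2\int_{\text{gate}}\phi\,a\,dx\ \ge\ 0,
\]
up to an error bounded by $CT^{-25}$ times the time spent in it. These errors add up to $O(T^{-24})$. Since $\phi=1$ on $[0,1]$, \eqref{eq:gates} yields
\[
\lambda_nl_n(\zeta_-^2+\zeta_+^2)\le CT^{-24}\qquad\text{for every $n$ with }E_{0,n}<l_n .
\]

For such $n$, the curve $(x-x_n,y-y_n)$ on $[t_-,t_+]$ is a crossing $\cc$ with
\[
E(\cc)\le E_{0,n},\qquad\lambda_n\Phi(\cc)=\zeta_+-\zeta_-+O(T^{-25}).
\]
As $\lambda_n\le l_n$, it follows that $|\Phi(\cc)|\le C\lambda_n^{-2}T^{-12}$. By \eqref{eq:stab},
\[
(e_n-E_{0,n})_+\le\min\{e_n,\ C\lambda_n^{-2/3}T^{-4}\}\le Ce_n^{1/4}\lambda_n^{-1/2}T^{-3}.
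\]
When $E_{0,n}\ge l_n$ the left-hand side is zero. Summing over $n$ and using \eqref{eq:small} proves the claim.

\smallskip\noindent{\bf (5) Conclusion.} Fix $j$. If \eqref{eq:quiet} holds for all $T\ge2$, then $\delta_j=0$. Otherwise, let $T\ge2$ be the least integer for which it fails. Then $\delta_j\le C\eps_0T^{-3}$. Indeed, for $T>2$ we apply Step 4 with $T-1$, and for $T=2$ we use $\delta_j\le\sum_ne_n\le\eps_0$. Moreover, $\kappa_i>\kappa_*/T$ for some $i$ with $|i-j|\le T+1$. In all cases,
\[
\delta_j\le C\eps_0\sum_{i\in\Z}\frac{\kappa_i}{1+|i-j|^2}.
\]
By periodicity, $\sum_{j=1}^N\delta_j\le C'\eps_0\sum_{j=1}^N\kappa_j$. Choosing $\eps_0\le1/C'$ gives \eqref{eq:sum}, and hence \eqref{eq:goal}.

By \eqref{eq:lagr} and \eqref{eq:goal}, every loop has nonnegative action. So $\alpha=0$, and the occupation measure $\mu$ of $(\bar\gamma,\bar u)$ is a Mather measure.

The function $t(\cdot)$ is continuous at each point of $K$. So $Z=\bar\gamma(t(K))$ is compact, and $\mu(Z\times\R^3)\ge|K|/\ell>1-\eps$. For each $s\in K$, a subsequence of the intervals $J_n$ shrinks to $t(s)$. By Lemma \ref{lem:plane}, each $J_n$ contains a set of positive measure where $\bar u_1<0$. It also contains one where $\bar u_1\ge1/2$, because the mean of $\bar u_1$ on $J_n$ is $8l_n/(8l_n+e_n)$. Since $|\bar u|=1$, the support of $\mu$ contains, over $\bar\gamma(t(s))$, a control with $u_1\le0$ and a control with $u_1\ge1/2$.
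\end{proof}

\end{document}
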